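# Coverage Conditional on the Reported Set under Adversarial Attacks: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust conformal prediction limits how often a prediction set misses the true label, but leaves the attacker free to influence which reported sets contain the errors. We determine how much certified radius must be given up to control coverage conditionally on the reported set, up to a fixed small additive tolerance. Suppose that sets of at most $k$ labels are certified to $\ell_2$ radius $R$, with coverage conditional on the clean input. We construct random subsets of these sets whose coverage given the report survives every attack of radius of order $R/k^{1/4}$. The bound depends on neither the input dimension nor the number of classes. The exponent is optimal in the worst case over distributions, even if the sets may grow by any constant factor. It becomes $1/(2p)$ for $\ell_p$ attacks with $1\le p\le2$, and $1/2$ for $\ell_0$ and $\ell_\infty$ attacks. A calibration step makes the guarantee distribution-free for i.i.d. data, at the cost of sometimes reporting all labels. We also prove a fourth-root law for calibrated probabilities under $\ell_2$ attacks. The results are information-theoretic, and assume that the attacker cannot see the noise drawn at test time.

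## 1 Introduction

A prediction set is useful when someone can act on it. A physician may skip a test because the set contains only benign diagnoses, and a vehicle may proceed because it contains no obstacle. Such users need the set to be reliable on the occasions when they act, and not only on average.

Let $(X,Y)$ be a test pair with label in $\mathcal Y=\{1,\dots,L\}$, and let $\tilde X$ be a perturbation of $X$ of magnitude at most $\delta$. Gendler et al. (2022) introduced randomly smoothed conformal prediction (RSCP), which is designed to satisfy

$$\mathbb P[Y\in C(\tilde X)]\ge1-\alpha\tag{1}$$

for every $\ell_2$ attack. They also identified conditional coverage as the more informative goal, and studied it experimentally. Later methods give smaller sets, use fewer model evaluations and cover other norms, but their guarantee is still (1).

Under attack, it is not obvious what to condition on. The user never sees $X$. Conditioning on $\tilde X$ asks too much, because a perturbation can carry information about the label, as Gendler et al. point out in their response to reviewers. For example, if $X$ is constant, the attacker can assign $L$ nearby points to the labels in any order. At each of these points, every possible label must then be reported with probability at least $1-\alpha$.

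We therefore condition on the report itself, and ask a possibly randomized predictor $D$ to satisfy, approximately and for every attack,

$$\mathbb P\big[Y\in D(\tilde X)\,\big|\,D(\tilde X)\big]\ge1-\alpha.\tag{2}$$

This protects every user who decides by looking at the set. Existing certificates do not imply it. They prevent the attacker from creating many new errors, but allow it to steer the existing errors toward reports of its choice.

Our main result is the price of (2), measured by the ratio between the radius $R$ at which sets of size $k$ are certified and the radius $\delta$ at which (2) can be secured.

| Threat model | Order of $R/\delta$ |
|---|---|
| $\ell_2$ | $k^{1/4}$ |
| $\ell_p$, $1\le p\le 2$ | $k^{1/(2p)}$ |
| $\ell_0$ and $\ell_\infty$ | $k^{1/2}$ |

Here the original certificate is conditional on the clean input, $\alpha\le1/2$ is fixed, and the tolerance in (2) is a constant below $\alpha/3$. Each ratio is sufficient for every distribution. It is necessary in the worst case over distributions and dimensions, for all predictors of mean size $O(k)$.

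We make three contributions.

1. We introduce *linearized smoothing*, which turns a certified set predictor into one whose output distribution is nearly unaffected by attacks, without adding any label (Theorem 1). Combined with calibration, it gives an approximate form of (2) in finite samples, for any distribution (Theorem 2).
2. For $\ell_2$ attacks, we show that small certified sets imply the existence of a probability forecast that stays nearly calibrated under attack and competes with robust rules for all bounded losses at once (Theorem 3).
3. We prove matching lower bounds on the exponents (Theorem 4). Below the threshold the failure can be total: a linear statistic of the reported set reveals, almost without error, whether the set is wrong.

## 2 Robust Prediction Sets

Inputs lie in a separable metric space $(\mathcal X,\rho)$. By $\ell_0$ we mean the Hamming distance on strings over a finite alphabet. An *attack of radius $\delta$* is any random $\tilde X$ with $\rho(X,\tilde X)\le\delta$ almost surely. It may depend on the label, the predictor and the calibration data. A randomized predictor draws fresh noise after $\tilde X$ is chosen.

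For a measurable deterministic predictor $C$ and a radius $R$, define the *core*

$$C^\circ(x)=\bigcap_{\rho(x,x')<R}C(x').$$

These are the labels that no perturbation smaller than $R$ can remove. For RSCP run at radius $R$ with the exact smoothed score, the core contains the uninflated conformal set for that score, so it has marginal coverage $1-\alpha$. Given a size limit $k\ge1$, we write

$$K_y=\{x: y\in C^\circ(x),\ |C(x)|\le k\},\qquad \beta=\mathbb P[X\notin K_Y].\tag{3}$$

Thus $\beta$ is the probability that the set is too large or fails to cover robustly. We call $C$ *conditionally certified at level $\alpha$* if $|C(x)|\le k$ for all $x$ and $\mathbb P[Y\in C^\circ(X)\mid X]\ge1-\alpha$ almost surely.

We measure departures from (2) by the *coverage deficit*

$$\begin{aligned}V_\delta(D)&=\sup_{\tilde X}\ \mathbb E\Big[\big(\mathbb P[Y\notin D(\tilde X)\mid D(\tilde X)]-\alpha\big)_+\Big]\\&=\sup_{\tilde X}\ \max_{\mathcal B\subseteq2^{\mathcal Y}}\mathbb E\Big[\mathbb I\{D(\tilde X)\in\mathcal B\}\big(\mathbb I\{Y\notin D(\tilde X)\}-\alpha\big)\Big],\end{aligned}\tag{4}$$

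where the supremum is over attacks of radius $\delta$. A user who acts whenever the report lies in $\mathcal B$ faces an error rate of at most $\alpha+V_\delta(D)/\mathbb P[D(\tilde X)\in\mathcal B]$. Guarantee (1) alone gives only $V_\delta\le\alpha(1-\alpha)$. That value corresponds to every report being either always right or always wrong.

## 3 Conformal Prediction with Linearized Smoothing

Our approach is to make the law of the report nearly the same at $X$ and $\tilde X$, in total variation (TV). Adding $\mathcal N(0,\sigma^2I_d)$ noise to the input does this when $\sigma\gg\delta$. However, the noise has norm about $\sigma\sqrt d$, so keeping it inside the certified ball costs a factor $\sqrt d$ in radius. Adding noise to the scores of the $k$ relevant labels costs $\sqrt k$. We do better than both by passing the input noise through a linearization of the scores. All proofs are in the Supplementary Material.

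### 3.1 Stabilizing a Prediction Set

We describe the $\ell_2$ case. Let $f_y(x)=\mathbb I\{\operatorname{dist}(x,K_y)<R/2\}$, and replace it by its Lasry–Lions envelope

$$g_y(x)=\sup_z\inf_{z'}\Big\{f_y(z')+\frac{\|z'-z\|^2}{r^2}-\frac{2\|z-x\|^2}{r^2}\Big\}.\tag{5}$$

This function has a Lipschitz gradient, with a constant that does not depend on the dimension. Draw $v\sim\mathcal N(0,I_d)$ and independent $w_1,\dots,w_L$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, and set

$$Z_y(x)=g_y(x)+\sigma\langle\nabla g_y(x),v\rangle+a\,w_y,\qquad \sigma=\frac{r\sqrt a}{6k^{1/4}}.\tag{6}$$

With $r=R/4$ and $a=1/2$, the stabilized set is $D(x)=\{y:Z_y(x)>1/2\}$.

The two noises have different roles. The vector $v$ is shared by all labels, and hides the first-order effect of the attack at a TV cost of order $\delta/\sigma$. The variables $w_y$ hide the remaining second-order effect, at a cost of order $\sqrt k\,\sigma\delta/R^2$. Balancing the two produces the fourth root.

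To state the result for all threat models, put

$$\gamma=\begin{cases}30\,k^{1/4}(\delta/R)^{p/2}&\text{for }\ell_p\text{ with }1\le p\le2,\text{ and for }\ell_0\text{ with }p\text{ set to }1,\\[2pt]30\,k^{1/2}\,\delta/R&\text{for any other metric, including }\ell_\infty.\end{cases}\tag{7}$$

**Theorem 1.** *For every $C$, $k$ and $R$ there is a randomized predictor $D$, depending on neither $\delta$ nor the data distribution, such that the following hold whenever $\gamma\le1$ and $\rho(x,x')\le\delta$.*

1. *Almost surely, $D(x)\subseteq C(x)$ and $|D(x)|\le k$.*
2. *If $|C(x)|\le k$, then $C^\circ(x)\subseteq D(x')$ almost surely.*
3. $\mathrm{TV}(D(x),D(x'))\le\gamma$.

Stabilization therefore adds no labels, and its marginal coverage under attack is at least $1-\beta$. The third property transfers clean-data guarantees to attacked data.

**Corollary 1.** *Suppose $\gamma\le1$. For every attack of radius $\delta$, the laws of $(X,Y,D(\tilde X))$ and $(X,Y,D(X))$ are within $\gamma$ in total variation. If $C$ is conditionally certified at level $\alpha$, then $V_\delta(D)\le\gamma$.*

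The envelope (5) is not efficiently computable in general. However, the stability proof uses only the smoothness and sparsity of the $g_y$. For a model with certified bounds of that kind, (6) takes one evaluation and one Jacobian–vector product.

### 3.2 Distribution-Free Calibration

Coverage conditional on $X$ cannot in general be certified from data (Vovk, 2012; Barber et al., 2021). Algorithm 1 removes this assumption. It checks each report on clean calibration data, and relies on stability to extend the conclusion to all attacks.

---

**Algorithm 1: Conformal prediction with linearized smoothing**

**Input:** a predictor $C$ fitted on separate data; $k$ and $R$; calibration pairs $(X_i,Y_i)_{i=1}^n$; levels $\alpha,\eta\in(0,1)$; a test point $\tilde X$.

1. Construct $D$ as in Theorem 1, and draw $D_i=D(X_i)$ with independent noise.
2. For each set $A$ among the $D_i$, let $n_A=\#\{i:D_i=A\}$, and let $\hat\alpha_A$ be the fraction of these indices with $Y_i\notin A$.
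3. With $\lambda=\log(2n/\eta)$, accept such a set if $\hat\alpha_A+\sqrt{\lambda/(2n_A)}\le\alpha$.
4. Draw $D(\tilde X)$ with fresh noise.

**Output:** $\hat C(\tilde X)=D(\tilde X)$ if this set is accepted, and $\hat C(\tilde X)=\mathcal Y$ otherwise.

---

**Theorem 2.** *Suppose that $\gamma\le1$ and that the calibration pairs and the clean test pair are i.i.d. For any distribution and any $C$, with probability at least $1-\eta$ over the calibration step,*

$$V_\delta(\hat C)\le\gamma.$$

*Moreover, let $N$ be the number of possible values of $D(X)$. For every $\tau\in(0,\alpha)$ and every attack of radius $\delta$,*

$$\mathbb P[\hat C(\tilde X)\ne D(\tilde X)]\le\frac{\beta}{\alpha-\tau}+\frac{N(1+2\lambda/\tau^2)}{n}+\eta+\gamma.$$

*The first term can be omitted if $C$ is conditionally certified at level $\alpha-\tau$.*

Validity holds at every sample size. For the output to be informative, reports must recur in the calibration sample, and $N$ can be as large as $\sum_{j\le k}\binom Lj$. This cost comes from checking each report, and is the same when $\delta=0$.

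### 3.3 Calibrated Probabilities

Without an attacker, the conditional class probabilities serve every downstream decision. The same smoothing gives a substitute for them under attack.

For a randomized forecast $q(x)$, which is a probability vector on $\mathcal Y$, define the worst-case calibration error

$$\mathrm{CE}_\delta(q)=\sup_{\tilde X}\ \mathbb E\,\mathrm{TV}\big(\mathbb P[Y\in\cdot\mid q(\tilde X)],\ q(\tilde X)\big).$$

A *loss* is a function $\ell:\mathcal Y\times\mathcal A\to[0,1]$ with $\mathcal A$ finite, extended linearly to mixed actions. Its optimal robust risk is

$$\mathrm{Risk}_R(\ell)=\inf_\phi\ \mathbb E\sup_{\|x'-X\|_2<R}\ell(Y,\phi(x')),$$

where $\phi$ ranges over all maps from inputs to mixed actions.

**Theorem 3.** *Consider $\ell_2$ attacks. Fix a distribution, a predictor $C$ with $k,R,\beta$ as in (3), and $\varepsilon\in(0,1)$. There is a randomized forecast $q$, depending on the distribution, with the following properties for every $\delta$. Write $\gamma'=40k^{1/4}\delta/(\varepsilon R)$.*

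1. $\mathrm{CE}_\delta(q)\le2\gamma'$.
2. *For every loss $\ell$ and every attack of radius $\delta$, choosing the action that is optimal under $q(\tilde X)$, with any fixed tie-breaking order, has expected loss at most $\mathrm{Risk}_R(\ell)+\beta+\varepsilon+\gamma'$.*

One may always take $C\equiv\mathcal Y$, which gives $k=L$ and $\beta=0$. A good robust prediction set replaces the number of classes by the number of plausible classes.

## 4 Related Work

### 4.1 Uncertainty Quantification under Attack

RSCP was refined by Yan et al. (2024), Zargarbashi et al. (2024, 2025), and Zargarbashi & Bojchevski (2025). Jeary et al. (2024) use neural network verifiers, and Massena et al. (2025) use Lipschitz networks. These works certify marginal coverage. The one-sample method of Zargarbashi et al. (2025) is closest to ours in spirit, since it compares the laws of a randomized report at the clean and perturbed inputs. Its noise is added to the input.

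Hu & Su (2026) show experimentally that a targeted attack can damage coverage on a subgroup far more than it damages marginal coverage. Galil & El-Yaniv (2021) attack confidence scores without changing predictions. Emde et al. (2025) bound the worst-case Brier score of a given certified model and approximate its worst-case calibration error. We ask what the best predictor can achieve, and we know of no earlier matching bounds for (2).

Without attacks, conditioning on features of the output appears in size-stratified coverage (Angelopoulos et al., 2021) and multivalid prediction (Jung et al., 2023). The cellwise test in Algorithm 1 is a standard device. Theorem 3 is an adversarial form of omniprediction (Gopalan et al., 2022; Hu et al., 2026). Its proof borrows from that literature the idea of responding to a mixture of losses (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025).

### 4.2 Smoothing and Privacy

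Stability of output distributions underlies randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) and metric differential privacy (Chatzikokolakis et al., 2013). Głuch & Urbanke (2020) obtain robust classifiers from random partitions, with a radius loss that depends on the ambient or doubling dimension.

Our $\sqrt k$ upper bound for general metrics is essentially the usual privacy calculation for a sparse vector of queries; see Korolova et al. (2009), and Dagan & Kur (2022) for bounded noise. Input-dependent noise goes back to Nissim et al. (2007), and the envelope (5) is due to Lasry & Lions (1986). The new step in the upper bound is the combination (6), which lowers the exponent to $1/4$.

Our lower bound adapts fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015; Lyu & Talwar, 2024). Those arguments start from an accurate estimate of a mean. A prediction set need not provide one, since extra labels can cancel its correlation with the data. We use a periodic fingerprint that such labels cannot cancel.

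## 5 Optimality

The next theorem applies to every predictor, including one that knows the distribution and has unlimited computing power. For $\ell_0$ and $\ell_\infty$, read $p=1$ in its statement and proof.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let the threat model be $\ell_0$, $\ell_\infty$, or $\ell_p$ with $1\le p\le2$. Let $\alpha\in(0,1/2]$ and $1\le\Lambda\le c\,k^{1/(2p)}$. Then there are radii $R=\Lambda\delta$ and a distribution, in dimension $O(k^3)$ and with $O_\varepsilon(k)$ labels, that admits a conditionally certified predictor at level $\alpha$ and satisfies the following.*

1. *Every randomized predictor with $\mathbb E|D(X)|\le k/\varepsilon$ has $V_\delta(D)\ge\alpha/3-\varepsilon$.*
2. *If such a predictor has clean coverage at least $1-\alpha$, then $V_\delta(D)\ge\alpha(1-\alpha)-\varepsilon$. Moreover, there are an attack of radius $\delta$, signs $s_y\in\{-1,0,1\}$ and a threshold $t_0$ such that the events*
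$$\Big\{\sum_{y\in D(\tilde X)}s_y\ge t_0\Big\}\quad\text{and}\quad\{Y\notin D(\tilde X)\}$$
*differ with probability at most $\varepsilon$.*
3. *If $\alpha=1/2$, every randomized forecast $q$ has clean top-$k$ accuracy at most $4\,\mathrm{CE}_\delta(q)+\varepsilon$.*

Part 1 and Corollary 1 give the table in the introduction. Part 2 says that the deficit can be nearly the largest that (1) allows. A user who acts when the set favors one group of labels over another is then almost always wrong.

Part 3 shows that the exponent in Theorem 3 is optimal, already for $C\equiv\mathcal Y$. On this distribution, top-$k$ accuracy $1/2$ can be certified at radius $R$. Yet a forecast that stays calibrated at the much smaller radius $\delta$ has top-$k$ accuracy near zero.

The attack is simple. A fraction $\alpha$ of the labels is inherently unpredictable. On those examples, the attacker makes a small change to the input that leaves a fingerprint in any informative report. It leaves all other examples untouched.

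## 6 Conclusions and Future Work

Coverage given the report requires more robustness than coverage on average, and we have determined how much more. For $\ell_2$ attacks and a fixed small tolerance, the worst-case factor in radius is of order $k^{1/4}$, with no dependence on the input dimension.

We have not optimized constants or run experiments, and practical use would require models with certified curvature bounds. We also leave open the exponent for $2<p<\infty$, the optimal dependence on the tolerance, and the price of enforcing (2) with no tolerance at all.

# Supplementary Material

## S1 Two Lemmas

The first lemma records the properties of the Lasry–Lions envelope with the constants we need.

**Lemma 1.** *Let $r>0$ and let $f$ be any $[0,1]$-valued function on a metric space. There is a $(1/r)$-Lipschitz function $g$ with*

$$\inf_{\rho(x,x')<r}f(x')\le g(x)\le f(x)\quad\text{for all }x.\tag{S1}$$

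*On a Hilbert space, the envelope (5) also satisfies (S1), and it has a $(4/r^2)$-Lipschitz gradient of norm at most $2/r$.*

*Proof.* For the first claim take $g(x)=\inf_{x'}\{f(x')+\rho(x,x')/r\}$. Points at distance at least $r$ contribute at least $1$, which gives (S1).

On a Hilbert space, let $F(z)=\inf_{z'}\{f(z')+\|z'-z\|^2/r^2\}$, so that $g(x)=\sup_z\{F(z)-2\|z-x\|^2/r^2\}$. Taking $z=x$ gives $g\ge F$, and the lower bound in (S1) follows as before. Taking $z'=x$ gives the upper bound.

Put $\mu=4/r^2$. The function $\Phi=g+\frac\mu2\|\cdot\|^2$ is a supremum of continuous affine functions, so it is convex and lower semicontinuous. The function $G(z)=F(z)-\|z\|^2/r^2$ is an infimum of affine functions, so it is concave. Expanding the squares gives

$$g(x)-\tfrac\mu2\|x\|^2=\sup_z\{G(z)-\|z-2x\|^2/r^2\}.$$

The expression in braces is jointly concave in $(x,z)$, so its supremum is concave in $x$. Thus $\mu\|\cdot\|^2-\Phi$ is convex.

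The Baillon–Haddad theorem (Bauschke & Combettes, 2010, Theorem 2.1) says that a finite, lower semicontinuous convex function with this property is Fréchet differentiable and satisfies

$$\|\nabla\Phi(x)-\nabla\Phi(x')\|^2\le2\mu\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle.$$

Substituting $\nabla\Phi(x)=\nabla g(x)+\mu x$ yields $\|\nabla g(x)-\nabla g(x')\|\le\mu\|x-x'\|$.

Finally, for a unit vector $e$ and $t>0$,

$$1\ge g(x+te)-g(x-te)\ge2t\langle\nabla g(x),e\rangle-\mu t^2.$$

Taking $t=\mu^{-1/2}$ gives $\|\nabla g\|\le\sqrt\mu=2/r$. ∎

In an infinite-dimensional Hilbert space, take $v$ in (6) to be standard Gaussian on any finite-dimensional subspace containing the gradients at $x$. The law of $Z(x)$ does not depend on this choice.

**Lemma 2.** *Let $g_1,\dots,g_L$ be nonnegative functions, at most $k$ of which are nonzero at any point. Let $a>0$ and $h=\rho(x,x')$.*

*(a) If each $g_y$ is $(1/r)$-Lipschitz and $Z_y=g_y+aw_y$, then $\mathrm{TV}(Z(x),Z(x'))\le3\sqrt k\,h/(ar)$.*

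*(b) If each $g_y$ has a $(4/r^2)$-Lipschitz gradient on a Hilbert space and $Z$ is given by (6), then $\mathrm{TV}(Z(x),Z(x'))\le5k^{1/4}h/(r\sqrt a)$.*

*Proof.* Let $\psi(t)=\cos(\pi t/2)\,\mathbb I\{|t|\le1\}$ and $\Psi(w)=\prod_y\psi(w_y)$, so that $w$ has density $\Psi^2$. We have $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/4$. Hence the weak derivative of $\Psi$ along $b\in\mathbb R^L$ has $L^2$ norm $\frac\pi2\|b\|_2$. By Cauchy–Schwarz,

$$\mathrm{TV}(aw,\,aw+b)\le\|\Psi-\Psi(\cdot-b/a)\|_{L^2}\le\frac{\pi}{2a}\|b\|_2.\tag{S2}$$

For (a), the vector $g(x')-g(x)$ has at most $2k$ nonzero entries, each of magnitude at most $h/r$. Apply (S2).

For (b), the claimed bound equals $5h/(6\sigma)$, so we may assume $h\le2\sigma$. Let $\xi=x'-x$, and let $v$ be standard Gaussian on the span of $\xi$ and the gradients at $x$ and $x'$. Define the intermediate vector

$$Z'_y=g_y(x)+\langle\nabla g_y(x),\sigma v+\xi\rangle+aw_y.$$

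It is obtained from $Z(x)$ by replacing $\sigma v$ with $\sigma v+\xi$. Therefore

$$\mathrm{TV}(Z(x),Z')\le\mathrm{TV}(\sigma v,\sigma v+\xi)\le\frac{h}{\sigma\sqrt{2\pi}}.$$

Next, $Z(x')=Z'+b(v)$, where

$$b_y(v)=\big[g_y(x')-g_y(x)-\langle\nabla g_y(x),\xi\rangle\big]+\sigma\langle\nabla g_y(x')-\nabla g_y(x),v\rangle.$$

A nonnegative differentiable function has zero gradient wherever it vanishes. So $b_y\equiv0$ for all but $2k$ labels.

With $\mu=4/r^2$, the bracket has magnitude at most $\mu h^2/2\le\mu\sigma h$. The last term is centered Gaussian with standard deviation at most $\mu\sigma h$. Hence $\mathbb E\|b(v)\|_2\le2\sqrt k\,\mu\sigma h$. Conditioning on $v$ and applying (S2),

$$\mathrm{TV}(Z',Z(x'))\le\frac{4\pi\sqrt k\,\sigma h}{ar^2}=\frac{\pi h}{9\sigma}.$$

The claim follows from $1/\sqrt{2\pi}+\pi/9<5/6$. ∎

## S2 Proofs of the Upper Bounds

*Proof of Theorem 1.* For $1\le p\le2$, the metric $\|x-x'\|_p^{p/2}$ embeds isometrically in a Hilbert space (Schoenberg, 1938). So does the square root of the Hamming distance, by a scaled one-hot encoding. In the first case of (7) we work in that Hilbert space, and rename $R^{p/2}$ and $\delta^{p/2}$ as $R$ and $\delta$. This leaves the sets $K_y$ unchanged. In the second case we work in $\mathcal X$ itself. In both cases, $\gamma\le1$ implies $\delta\le R/4$.

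Let $f_y=\mathbb I\{\operatorname{dist}(\cdot,K_y)<R/2\}$, with $f_y\equiv0$ if $K_y$ is empty. We claim that at most $k$ of the $f_y$ are nonzero at any point $z$. For each such label, choose $x_y\in K_y$ at distance less than $R/2$ from $z$, and fix one of these points, $x_0$. Every $x_y$ is at distance less than $R$ from $x_0$, so every such $y$ lies in $C(x_0)$. Since $|C(x_0)|\le k$, the claim follows.

Take $r=R/4$ and $a=1/2$, and obtain $g_y$ from Lemma 1. Define $Z$ by Lemma 2(b) in the Hilbert case and by Lemma 2(a) otherwise. Set $D(x)=\{y:Z_y(x)>1/2\}$. Property 3 follows from Lemma 2, with constants $20\sqrt2$ and $24$, respectively.

If $g_y(x)\in\{0,1\}$, then $x$ is an extremum of $g_y$, so any gradient term vanishes and $Z_y(x)=g_y(x)+w_y/2$. Almost surely, $y$ is therefore excluded when $g_y(x)=0$ and included when $g_y(x)=1$.

It follows that $y\in D(x)$ implies $f_y(x)=1$, and hence $y\in C(x)$. Together with the claim, this proves property 1.

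If $x\in K_y$ and $x'$ is within $R/4$ of $x$, then $f_y=1$ on the open ball of radius $r$ about $x'$. By (S1), $g_y(x')=1$. This proves property 2. ∎

*Proof of Corollary 1.* Condition on $(X,Y,\tilde X)$ and apply property 3 to obtain the first claim. The integrand in the second line of (4) takes values in an interval of length one. Hence, for every fixed map $T$ from sets to sets,

$$V_\delta(T\circ D)\le V_0(T\circ D)+\gamma.\tag{S3}$$

Given $X$, the set $D(X)$ is independent of $Y$. If $C$ is conditionally certified, then $D(X)\supseteq C^\circ(X)$, so $\mathbb P[Y\in D(X)\mid X,D(X)]\ge1-\alpha$. Thus $V_0(D)=0$. ∎

*Proof of Theorem 2.* Let $\alpha_A=\mathbb P[Y\notin A\mid D(X)=A]$. Given $D_1,\dots,D_n$, the indicators $\mathbb I\{Y_i\notin D_i\}$ are independent with means $\alpha_{D_i}$, and at most $n$ distinct sets occur. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,

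$$|\hat\alpha_A-\alpha_A|\le\sqrt{\lambda/(2n_A)}\quad\text{whenever }n_A\ge1.$$

On this event every accepted set has $\alpha_A\le\alpha$. The report $\mathcal Y$ never misses, so $V_0(\hat C)=0$. The first claim follows from (S3).

On the same event, $A$ is accepted whenever $\alpha_A\le\alpha-\tau$ and $n_A\ge2\lambda/\tau^2$. We bound the probability that $D(X)$ fails either condition.

First, $\mathbb E\,\alpha_{D(X)}=\mathbb P[Y\notin D(X)]\le\beta$. By Markov's inequality, the first condition fails with probability at most $\beta/(\alpha-\tau)$. Under conditional certification at level $\alpha-\tau$, it holds almost surely, as in the proof of Corollary 1.

Second, consider the $n+1$ exchangeable sets $D_1,\dots,D_n,D(X)$. At most $N(1+2\lambda/\tau^2)$ of them have a value shared with fewer than $2\lambda/\tau^2$ others. So the second condition fails with probability at most $N(1+2\lambda/\tau^2)/(n+1)$.

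Finally, conditionally on the calibration step, replacing $X$ by $\tilde X$ changes the probability of acceptance by at most $\gamma$. ∎

*Proof of Theorem 3.*

**Step 1: reduction to finitely many losses.** Let $H_\ell(q)=\min_{u\in\mathcal A}\sum_yq_y\ell(y,u)$. These functions are uniformly bounded and uniformly Lipschitz on the simplex. By the Arzelà–Ascoli theorem, there are losses $\ell_1,\dots,\ell_m$ such that every loss $\ell$ satisfies, for some $i$,

$$\|H_\ell-H_{\ell_i}\|_\infty\le\varepsilon/8,\qquad|\mathrm{Risk}_R(\ell)-\mathrm{Risk}_R(\ell_i)|\le\varepsilon/8.$$

Choose a rule $\phi_i$ whose robust risk $r_i$ is at most $\mathrm{Risk}_R(\ell_i)+\varepsilon/8$. For a randomized map $Z$, let $B_i(Z)$ be the Bayes risk for $\ell_i$ when $Z(X)$ is observed.

**Step 2: one mixture of losses.** Fix a probability vector $\theta\in\mathbb R^m$ and set

$$f_y(x)=\mathbb I\{\operatorname{dist}(x,K_y)<R/2\}\sum_i\theta_i\big(1-\ell_i(y,\phi_i(x))\big).$$

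As in the proof of Theorem 1, at most $k$ of these functions are nonzero at any point. Define $g$ and $Z$ by (5) and (6), now with $r=R/2$ and $\sqrt a=\varepsilon/4$. Lemma 2(b) gives

$$\mathrm{TV}(Z(x),Z(x'))\le\frac{40k^{1/4}\|x-x'\|_2}{\varepsilon R}.\tag{S4}$$

Applying (S1) on the event $X\in K_Y$ gives

$$\mathbb E\,g_Y(X)\ge1-\sum_i\theta_ir_i-\beta.$$

At each $x$, at most $k$ Gaussian terms in (6) are nonzero, and each has standard deviation at most $2\sigma/r$. Bounding their maximum by their fourth moments,

$$\mathbb E\|Z(x)-g(x)\|_\infty\le a+(3k)^{1/4}\frac{2\sigma}r\le a+\frac{\sqrt a}2\le\frac\varepsilon4.$$

Let $\mathcal U$ be the polytope of vectors $\big(\sum_i\theta_i(1-\ell_i(y,u_i))\big)_y$, as $u_1,\dots,u_m$ range over mixed actions. For $z\in\mathbb R^L$, measurably choose actions whose vector $U(z)\in\mathcal U$ maximizes $\min_y(U_y-z_y)$. For each $x$, the actions $\phi_i(x)$ give an element of $\mathcal U$ that dominates $g(x)$. Hence, for every $y$,

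$$U_y(z)\ge z_y-\|z-g(x)\|_\infty\ge g_y(x)-2\|z-g(x)\|_\infty.$$

The chosen actions depend only on $z$, so

$$\sum_i\theta_iB_i(Z)\le1-\mathbb E\,U_Y(Z(X))\le\sum_i\theta_ir_i+\beta+\varepsilon/2.\tag{S5}$$

**Step 3: all losses at once.** Consider finite mixtures of the maps from Step 2, with the mixture index included in the output. They satisfy (S4), and their risk vectors $(B_i)_{i\le m}$ form a convex set.

This set meets the open orthant $\{t:t_i<r_i+\beta+5\varepsilon/8\text{ for all }i\}$. Otherwise a separating hyperplane would give a probability vector $\theta$ for which (S5) is impossible. Let $Z^*$ be a mixture whose risk vector lies in the orthant.

Fix a Borel version of $z\mapsto\mathbb P[Y\in\cdot\mid Z^*(X)=z]$, and let $q(x)$ be its value at $Z^*(x)$. On clean data, $q$ is exactly calibrated and $B_i(Z^*)=\mathbb E\,H_{\ell_i}(q(X))$. By Step 1, acting on $q$ has clean risk

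$$\mathbb E\,H_\ell(q(X))\le\mathrm{Risk}_R(\ell)+\beta+\varepsilon$$

for every loss $\ell$.

By (S4), an attack changes the law of $(Y,q)$ by at most $\gamma'$ in total variation. This proves the risk bound. The calibration error is the supremum of $\mathbb E[\varphi(q,Y)-\sum_yq_y\varphi(q,y)]$ over measurable $\varphi$ with values in $[0,1]$. The integrand lies in $[-1,1]$, so the error is at most $2\gamma'$. ∎

## S3 Proof of the Lower Bound

**Parameters.** Set

$$J=\lfloor k/3\rfloor,\quad\kappa=\frac5\varepsilon,\quad\zeta=\frac\varepsilon8,\quad b=\Big\lceil\frac\kappa{\zeta^2}\Big\rceil,\quad Q_0=\lceil4(2\Lambda)^p\rceil,\quad Q=bQ_0,\quad m=J^2.$$

For $c\le1/2$, the hypothesis of Theorem 4 gives $k\ge4$ and $Q_0\le17c\sqrt k$. In particular, $k\le5J$ and $k/\varepsilon\le\kappa J$. Choose $c$, depending only on $\varepsilon$, small enough that

$$4(\kappa+2)Q^2\le\zeta^3J.\tag{S6}$$

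**The distribution.** Let $M$ be uniform on $\{0,1\}^{m\times J}$, and let $u_j(M)=\sum_iM_{ij}\bmod Q$. Divide the cycle $\mathbb Z_Q$ into consecutive arcs $I_1,\dots,I_b$ of length $Q_0$.

The label set consists of *head* labels $\mathcal H=[J]\times[b]$ and a disjoint set $\mathcal T$ of $bJ$ *tail* labels. Put

$$A(M)=\{(j,t):u_j(M)\in I_t\},$$

which has exactly $J$ elements. With probability $1-\alpha$, draw $Y$ uniformly from $A(M)$. Otherwise draw it uniformly from $\mathcal T$. The choice between these two cases is independent of $M$.

The input is $X=x(M)$, for the following encoding.

- For $\ell_p$ and $\ell_0$, encode each row by a binary code of length $n_0=O(J)$ and minimum distance at least $n_0/4$, and concatenate the codewords. Such a code exists by the Gilbert–Varshamov bound. Let $\delta=n_0^{1/p}$.
- For $\ell_\infty$, list the cyclic distances from $u_j(M)$ to $z$, for all $j\in[J]$ and $z\in\mathbb Z_Q$. Let $\delta=1$.

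In both cases the dimension is $O(k^3)$, and changing one row of $M$ moves $x(M)$ by at most $\delta$.

Set $R=\Lambda\delta$. If $\rho(x(M),x(M'))<2R$, then $u_j(M)$ and $u_j(M')$ are within cyclic distance $Q_0$ for every $j$. For the first encoding, this holds because fewer than $4(2\Lambda)^p$ rows differ. For the second, the $\ell_\infty$ distance equals the largest of these cyclic distances.

Let $C(x')$ be the union of $A(M)$ over all $M$ with $\rho(x(M),x')<R$. By the preceding observation it contains at most three labels for each $j$, so $|C(x')|\le3J\le k$. Also, $A(M)\subseteq C^\circ(x(M))$. Hence $C$ is conditionally certified at level $\alpha$.

**The attack.** For $t\in[b]$ and $u\in\{0,\dots,Q-1\}$, define

$$h_t(u)=-\frac1Q\sum_{u'=0}^{u}\Big(\mathbb I\{u'\in I_t\}-\frac1b\Big).$$

The sum vanishes at $u=Q-1$ and always has magnitude at most $Q_0$. Therefore, on all of $\mathbb Z_Q$,

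$$|h_t(u)|\le\frac1b,\qquad h_t(u-1)-h_t(u)=\frac1Q\Big(\mathbb I\{u\in I_t\}-\frac1b\Big).\tag{S7}$$

An attack is indexed by signs $s\in\{\pm1\}^{\mathcal H}$, and we put $s_y=0$ for $y\in\mathcal T$. If $Y\in\mathcal H$, the attacker does nothing. If $Y\in\mathcal T$, it chooses a uniform row $i$ and redraws the entries of that row independently, with

$$\mathbb P[\tilde M_{ij}=z]=\frac12\Big(1+(2z-1)\sum_ts_{jt}\,h_t\big(u_j(M)-M_{ij}\big)\Big),\qquad z\in\{0,1\}.\tag{S8}$$

These are probabilities by (S7), and they do not depend on the old contents of row $i$. The attacked input $\tilde X=x(\tilde M)$ is within $\delta$ of $X$.

For a report $D$, let $W=\sum_{y\in D}s_y$ and $t_0=\zeta J/(2Q)$. Let $\mathcal F$ be the event that $W\ge t_0$ for the report $D(\tilde X)$.

**Lemma 3.** *Let $D$ be a randomized predictor with $\mathbb E|D(X)|\le\kappa J$, and put $\nu=\mathbb P[Y\in D(X)\mid Y\in\mathcal H]$. If $s$ is uniformly random, then $(\tilde X,Y)$ has the same law as $(X,Y)$, and*

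$$\mathbb P[\mathcal F\mid Y\in\mathcal T]\ge\nu-5\zeta,\qquad\mathbb P[\mathcal F\mid Y\in\mathcal H]\le\zeta,\qquad\mathbb P[Y\in D(\tilde X)\mid Y\in\mathcal T]\le\zeta.$$

*Proof.* Condition first on $Y\in\mathcal T$. Write $D=D(\tilde X)$, $\tilde u_j=u_j(\tilde M)$ and $e_{ij}=2\tilde M_{ij}-1$. By (S8), the density of $(s,i,\tilde M)$ with respect to the uniform distribution is

$$\prod_{j=1}^J\Big(1+\sum_ts_{jt}\,e_{ij}\,h_t(\tilde u_j-\tilde M_{ij})\Big).\tag{S9}$$

Its average over $s$ is one. Thus $(i,\tilde M)$ is uniform, and it is independent of which tail label was drawn. This proves the equality of laws. It also gives the third inequality, because $\mathbb E|D\cap\mathcal T|/(bJ)\le\kappa/b\le\zeta$.

Given $\tilde M$, the report is independent of $(s,i)$. By (S9), conditionally on $(i,\tilde M,D)$ the vectors $(s_{jt})_{t\in[b]}$ are independent across $j$, with

$$\mathbb E\,s_{jt}=e_{ij}h_t(\tilde u_j-\tilde M_{ij}),\qquad\mathbb E\,s_{jt}s_{jt'}=\mathbb I\{t=t'\}.$$

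The conditional variance of $W$ is therefore at most $|D|$.

To find its conditional mean, check the two values of $\tilde M_{ij}$ to obtain

$$e_{ij}h_t(\tilde u_j-\tilde M_{ij})=\frac{h_t(\tilde u_j-1)-h_t(\tilde u_j)}2+e_{ij}\,\frac{h_t(\tilde u_j-1)+h_t(\tilde u_j)}2.$$

Summing over $(j,t)\in D$ and using (S7), the conditional mean is $\Theta+\sum_je_{ij}\omega_j$, where

$$\Theta=\frac{|D\cap A(\tilde M)|-|D\cap\mathcal H|/b}{2Q},\qquad\omega_j=\sum_{t:(j,t)\in D}\frac{h_t(\tilde u_j-1)+h_t(\tilde u_j)}2.$$

Neither $\Theta$ nor $\omega$ depends on $i$, and $|\omega_j|\le1$.

Let $\Sigma$ be the $J\times J$ matrix with entries $\frac1m\sum_{i'}e_{i'j}e_{i'j'}$. Given $(\tilde M,D)$, the row $i$ is uniform, so the mean square of $\sum_je_{ij}\omega_j$ is

$$\omega^\top\Sigma\,\omega\le J\big(1+\|\Sigma-I\|_F\big).$$

Since $\tilde M$ is uniform, $\mathbb E\|\Sigma-I\|_F^2=J(J-1)/m\le1$. Combining this with the variance bound gives

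$$\mathbb E(W-\Theta)^2\le\mathbb E|D|+2J\le(\kappa+2)J.$$

We now have three estimates.

- By Chebyshev's inequality and (S6), $\mathbb P[|W-\Theta|>t_0]\le\zeta$.
- By Markov's inequality, $\mathbb P[|D|>\zeta bJ]\le\kappa/(\zeta b)\le\zeta$.
- The variable $|D\cap A(\tilde M)|/J$ lies in $[0,1]$ and has mean $\nu$. It is therefore at least $3\zeta$ with probability at least $\nu-3\zeta$.

With probability at least $\nu-5\zeta$, the third event occurs and the first two do not. In that case $\Theta\ge2t_0$ and $W\ge t_0$, which proves the first inequality.

Finally, given $Y\in\mathcal H$, the report is independent of $s$. Hence $\mathbb EW^2\le\kappa J$, and (S6) gives the second inequality. ∎

*Proof of Theorem 4.* Each fixed $s$ defines an admissible attack, and for that $s$ the event $\mathcal F$ depends only on the report. We may therefore average over $s$ to obtain lower bounds.

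**Part 1.** Use $\mathcal F$ in (4). Lemma 3 gives

$$V_\delta(D)\ge\alpha\big[(1-\alpha)(\nu-5\zeta)-\zeta\big]-(1-\alpha)\alpha\zeta\ge\alpha(1-\alpha)\nu-4\zeta.$$

Using instead no attack and $\mathcal B=2^{\mathcal Y}$ gives

$$V_\delta(D)\ge(1-\alpha)(1-\nu)-\alpha\zeta.$$

Add $\alpha$ times the second inequality to the first. This yields $(1+\alpha)V_\delta(D)\ge\alpha(1-\alpha)-5\zeta$. Since $(1-\alpha)/(1+\alpha)\ge1/3$, the claim follows.

**Part 2.** Clean coverage implies $1-\alpha\le(1-\alpha)\nu+\alpha\zeta$, so $\nu\ge1-\zeta$. Let $\mathcal E=\{Y\notin D(\tilde X)\}$. By Lemma 3, on average over $s$,

$$\mathbb P\big[\mathcal F\,\triangle\,\{Y\in\mathcal T\}\big]+\mathbb P\big[\mathcal E\,\triangle\,\{Y\in\mathcal T\}\big]\le6\zeta+\zeta\le\varepsilon.$$

Fix an $s$ for which this holds. Outside an event of probability at most $\varepsilon$, the three events coincide. There the integrand $\mathbb I_{\mathcal F}(\mathbb I_{\mathcal E}-\alpha)$ equals $(1-\alpha)\mathbb I\{Y\in\mathcal T\}$, and elsewhere the two differ by at most one. Thus $V_\delta(D)\ge\alpha(1-\alpha)-\varepsilon$.

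**Part 3.** Let $D$ consist of the $k$ most probable labels under $q$, with ties broken in a fixed order. Write $q_{\mathcal T}$ for the forecast probability of $\mathcal T$.

On clean data, the event $Y\in\mathcal T$ has probability $1/2$ and is independent of the forecast. Hence $\mathbb E|q_{\mathcal T}(X)-\frac12|\le\mathrm{CE}_\delta(q)$. By Lemma 3, the same bound holds at $\tilde X$ on average over $s$. For fixed $s$, the event $\mathcal F$ is determined by the forecast, so

$$\begin{aligned}\mathrm{CE}_\delta(q)&\ge\mathbb E\big[\mathbb I_{\mathcal F}\big(\mathbb I\{Y\in\mathcal T\}-q_{\mathcal T}(\tilde X)\big)\big]\\&\ge\mathbb E\big[\mathbb I_{\mathcal F}\big(\mathbb I\{Y\in\mathcal T\}-\tfrac12\big)\big]-\mathrm{CE}_\delta(q)\\&\ge\frac{\nu-6\zeta}4-\mathrm{CE}_\delta(q).\end{aligned}$$

Therefore $\nu\le8\,\mathrm{CE}_\delta(q)+6\zeta$. The clean top-$k$ accuracy is at most $(\nu+\zeta)/2\le4\,\mathrm{CE}_\delta(q)+\varepsilon$. ∎
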